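# The curse of dimensionality in the random coefficients logit model with independent coefficients and Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mutual independence of the random coefficients (RCs) has been proposed as a remedy for the curse of dimensionality in the nonparametric RC logit model. This paper determines how the worst-case sample size needed to estimate an average over a few RCs grows with their total number $d$. The setting is a cross-section with independent standard normal covariates and RCs in a fixed interval $[a,b]\subset(0,\infty)$. Even with independent RCs, estimating the $k$th moment of one coefficient to a small fixed error takes order $d^{\max\{k,3\}}$ observations. Estimating mean willingness to pay to an error $\delta\to0$ takes $d^{(1+o(1))k_*}$ observations, up to a factor polynomial in $1/\delta$. Here $k_*=\min\{\log_\rho(1/\delta),d/2\}$ and $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. A polynomial rate of convergence with a dimension-free exponent therefore sets in only at about $d^{d/2}$ observations. When $\log\log(1/\delta)=o(\log d)$, dropping independence replaces $\rho$ by $(b+a)/(b-a)$.

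## 1 Introduction

In the random coefficients logit model, marginal utilities differ across decision makers. Applications usually report averages over the distribution of these random coefficients (RCs). A leading case is mean willingness to pay (WTP), the mean ratio of an attribute coefficient to the price coefficient. The value of a statistical life is an example. Such an average involves two coefficients, however many the model contains.

Nonparametric estimation becomes harder as the number $d$ of RCs grows. Rafi (2024, Section 4.3) proposes to address this by assuming that the RCs are mutually independent. By analogy with additive regression, that paper states that the one-dimensional rate of convergence is then recovered. The statement holds $d$ fixed and lets constants depend on it. It does not say how many more observations a researcher needs when RCs are added, or how many of them independence saves.

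This paper answers both questions for independent standard normal covariates and coefficients in a fixed interval $[a,b]\subset(0,\infty)$. There are three main findings.

First, with independent RCs, each further moment costs a factor of $d$. For $k\ge3$, a sample of size $d^k\ll n\ll d^{k+1}$ reveals the first $k$ moments of a given coefficient and, in the worst case, nothing more about it. The mean alone takes order $d^3$ observations. If $[a,b]=[1,9]$, estimating mean WTP to within $0.1$ takes order $d^6$ observations, and to within $0.01$ takes order $d^9$.

Second, this pattern persists until the sample size reaches about $d^{d/2}$, and then ends. Let $n=d^{\lambda d}$. For $\lambda<1/2$, the best attainable error for mean WTP is $n^{-(\log\rho+o(1))/\log d}$, with $\rho$ as in the abstract. For $\lambda>1/2$, it is at most $n^{-c}$ with $c>0$ independent of $d$.

Third, independence only changes a constant in the exponent. For an error $\delta\to0$ with $\log\log(1/\delta)=o(\log d)$, mean WTP takes $d^{\Theta(\log(1/\delta))}$ observations both with and without independence. Both constants are found exactly.

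The source of the difficulty is that the other RCs act as noise. They add an unobserved term with variance of order $d$ to each utility, and this term remains even if their distribution is known.

### 1.1 Related literature

Fox et al. (2012) prove nonparametric identification of the RC logit model, and Fox et al. (2016) study estimation. Rafi (2024) and Kong et al. (2026) consider inference on averages. Escanciano (2023) shows that the distribution function and quantiles of the RCs are irregularly identified. Li et al. (2026) estimate binary choice probabilities with squared error of order $(\log n)^{d+1}/n$ under bounded supports. Gautier and Le Pennec (2018) give minimax rates for the joint RC density in binary choice without logit errors. These rates and limit theorems are for fixed $d$, and none of them is used below.

Work with many coefficients has addressed other problems. Horowitz and Nesheim (2021) study a sparse parametric RC logit model. Hermann and Holzmann (2025) study the first two moments in a linear RC model. Fan et al. (2026) use moments to estimate a prior in high-dimensional regression, where all observations share one coefficient vector. I am not aware of earlier matching upper and lower bounds in $d$ for averages in the nonparametric RC logit model.

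Several ideas in the proofs are borrowed.

- The duality between moment matching and polynomial approximation is used as in Lepski et al. (1999) and Cai and Low (2011).
- Under Gaussian noise of variance $\sigma^2$, the $k$th moment is known to cost order $\sigma^{2k}$ observations (Bandeira et al. 2020; Wu and Yang 2020).
- Spreading a shift over independent summands goes back to Stam's (1959) inequality.
- The moment estimator combines special regressor weighting (Lewbel et al. 2011) with Hermite moments (Sedghi et al. 2016).
- Recovering moments from ratios of derivatives under independence follows the identification argument of Allen and Rehbeck (2020).

The main technical step is Lemma A.2. Given the covariates, the noise from the other RCs is bounded and not Gaussian. A normal approximation is too crude at sample sizes as large as $d^{d/2}$, so the lemma bounds the Hellinger distance directly.

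### 1.2 Structure of the rest of the paper

Section 2 sets up the model and the functionals. Section 3 describes the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2 Setup

### 2.1 The random coefficients logit model

There are $q=J+1\ge2$ alternatives, with $J$ fixed. The observed choice is

$$Y=\operatorname*{argmax}_{y\in\{0,\dots,J\}}\{X_y'\beta+\varepsilon_y\},\tag{1}$$

where $\beta\in\mathbb R^d$ has unknown distribution $F$. The researcher observes $n$ i.i.d. copies of $(Y,X)$, where $X$ is the $q\times d$ matrix with rows $X_y'$.

**Assumption 2.1.** The entries of $X$ are i.i.d. standard normal, the $\varepsilon_y$ are i.i.d. standard Gumbel, and $X,\varepsilon,\beta$ are independent. For known constants $0<a<b$ that do not depend on $d$, $\beta\in[a,b]^d$.

Since a covariate can be replaced by its negative, positivity means that each coefficient has a known sign. Write $\kappa_y(v)=e^{v_y}/\sum_je^{v_j}$, so that $\Pr(Y=y\mid X,\beta)=\kappa_y(X\beta)$.

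### 2.2 Averaging functionals and their sample complexity

Fix $p\ge1$ and a continuous function $t$ on $[a,b]^p$. The object of interest is

$$\tau(F)=\mathbb E_F[t(\beta_1,\dots,\beta_p)].$$

**Example 2.1 (Moments).** The $k$th moment of a coefficient has $p=1$ and $t(x)=x^k$.

**Example 2.2 (Mean WTP).** If the second covariate is minus price, mean WTP for the first attribute has $p=2$ and $t_{\rm wtp}(x_1,x_2)=x_1/x_2$.

Let $N_d(\delta;t)$ be the smallest $n$ for which some estimator satisfies

$$\Pr\nolimits_F\big(|\widehat\tau_n-\tau(F)|>\delta\big)\le 1/4\tag{2}$$

for every *product* distribution $F$ on $[a,b]^d$. Let $\overline N_d(\delta;t)$ be the same quantity when (2) must hold for *every* distribution on $[a,b]^d$.

### 2.3 Some precursors to estimation

Define

$$\omega_k(t)=\tfrac12\max|\tau(F)-\tau(F')|,$$

where the maximum is over pairs of product distributions whose corresponding marginals have the same first $k$ moments. This is the error that remains when those moments are known. By weak compactness, the maximum is attained and $\omega_k(t)\downarrow0$.

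For $p=1$, Hahn–Banach duality shows that $\omega_k(t)$ is the error of best uniform approximation to $t$ by polynomials of degree $k$. By a formula of Chebyshev (see Achieser 1956), this error for $1/x$ on $[l,u]\subset(0,\infty)$ is

$$\frac{u-l}{2lu}\,\rho(l,u)^{-k},\qquad\text{where }\ \rho(l,u)=\frac{\sqrt u+\sqrt l}{\sqrt u-\sqrt l}.\tag{3}$$

Under independence, mean WTP equals $\mathbb E[\beta_1]\,\mathbb E[1/\beta_2]$. Hence, with $\rho=\rho(a,b)$,

$$\omega_k(t_{\rm wtp})=\frac{b-a}{2a}\,\rho^{-k}\qquad(k\ge1).\tag{4}$$

## 3 The estimators

Estimation has three steps. Let $D=d-p$, and define

$$\bar\beta=\frac1D\sum_{l>p}\beta_l,\qquad\theta=\frac{(\beta_1,\dots,\beta_p)}{\bar\beta},\qquad Z=(X_{1,1},\dots,X_{1,p}),\qquad T=-\frac1{\sqrt D}\sum_{l>p}X_{1,l}.$$

**Step 1: moments up to scale.** The variable $T$ serves as a special regressor. Given a degree $K$ and a constant $L\ge1$, put $M=L\sqrt K$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-M,M]$ and zero outside $[-2M,2M]$, with $|\chi^{(j)}|\le(CK/M)^j$ for $j\le K$. To construct it, convolve the indicator of $[-3M/2,3M/2]$ with $K$ copies of a fixed smooth density rescaled to $[-M/2K,M/2K]$.

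Let $\varphi$ be the standard normal density and $\mathrm{He}_{\mathbf k}$ the product of monic Hermite polynomials with multi-index $\mathbf k$. For $1\le k=|\mathbf k|\le K$, estimate $\mathbb E[\theta^{\mathbf k}]$ by

$$\widehat m_{\mathbf k}=\frac{D^{k/2}}n\sum_{i=1}^n\mathrm{He}_{\mathbf k}(Z_i)\,\frac{T_i^{k-1}\chi(T_i)}{(k-1)!\,\varphi(T_i)}\,\mathbb I\{Y_i=1\}.\tag{5}$$

This step does not use independence of the RCs.

**Step 2: the scale.** For $G\sim\mathcal N(0,I_q)$, let $\psi(r)=\mathbb E[G_1\kappa_1(rG)]$. Lemma B.2 shows that $c_0=\lim_{r\to\infty}\psi(r)$ and $c_1=\lim_{r\to\infty}r^3\psi'(r)$ exist and are positive. With $|X|$ the Frobenius norm, let $\widehat\Psi_0$ and $\widehat\Psi_1$ be the sample means of

$$-T\,\mathbb I\{Y=1\}\qquad\text{and}\qquad-T\,(|X|^2-qd-1)\,\mathbb I\{Y=1\}.$$

Under independence, estimate $\mu=\mathbb E[\bar\beta]$ by the positive root of

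$$\widehat\mu^2=\frac{(\widehat\Psi_0/c_0)^3}{d\,\widehat\Psi_1/c_1},\quad\text{truncated to }[a^2,b^2].\tag{6}$$

**Step 3: the functional.** With $e_l$ the $l$th unit vector, $\widehat\mu^j\widehat m_{je_l}$ estimates $\mathbb E[\beta_l^j]$. For fixed $K$, report the midpoint of the range of $\tau$ over product distributions whose moments are close to these estimates.

When $K$ grows, mean WTP is estimated from ratios, in which the scale cancels. Let $\xi=\beta_2/\mathbb E[\beta_1]$. Under independence, $\tau=\mathbb E[1/\xi]$ and

$$r_k:=\frac{\mathbb E[\xi^k]}{\mathbb E[\xi^{k-1}]}=\frac{\mathbb E[\theta_2^k]}{\mathbb E[\theta_1\theta_2^{k-1}]}.\tag{7}$$

Take estimates $\widehat r_k$, truncated to $[a/b,b/a]$, and an interval $[l,u]$ for the support of $\xi$. Let $\sum_{k\le K}\alpha_kx^k$ be the best approximation to $1/x$ on $[l,u]$. The estimator is

$$\widehat\tau_n=\sum_{k=0}^K\alpha_k\prod_{j=1}^k\widehat r_j.\tag{8}$$

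Below $d^{d/2}$ observations, $\widehat r_k$ comes from (5). Above that size, it comes from reweighting toward choice situations in which two alternatives nearly agree on all other attributes (Proposition B.4).

## 4 Theoretical results

Assumption 2.1 is maintained throughout. The notation $\asymp$ means that the ratio of the two sides stays bounded away from zero and infinity as $d\to\infty$.

### 4.1 Independent coefficients and a fixed error

**Theorem 4.1.** *Let $t$ be continuous, let $k\ge3$, and fix $\delta$ with $\omega_k(t)<\delta<\omega_{k-1}(t)$. Then*

$$N_d(\delta;t)\asymp d^k.$$

*The upper bound needs only $k\ge3$ and $\delta>\omega_k(t)$. The lower bound needs only $k\ge1$ and $\delta<\omega_{k-1}(t)$.*

By (4), dividing a small error in mean WTP by $\rho$ multiplies the required sample size by order $d$. For $p=1$, a single power of $d$ suffices for every fixed error if and only if $t$ is a polynomial.

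**Theorem 4.2 (Moments).** *For each $k\ge1$ and each sufficiently small fixed $\delta>0$,*

$$N_d(\delta;x^k)\asymp d^{\max\{k,3\}}.$$

The exponent three is the cost of learning the scale of the coefficients. The scale is identified only by the logit errors, and these are hard to tell apart from a slight increase in the dispersion of every RC.

### 4.2 Independent coefficients and a vanishing error

**Theorem 4.3 (Mean WTP).** *Let $k_*=\min\{\log_\rho(1/\delta),\,d/2\}$. There is $C=C(a,b,J)$ with the following property. For every $\gamma\in(0,1)$, there are $d_0$ and $\delta_0>0$ such that, for all $d\ge d_0$ and $\delta\le\delta_0$,*

$$d^{(1-\gamma)k_*}\le N_d(\delta;t_{\rm wtp})\le d^{(1+\gamma)k_*}\,\delta^{-C}.$$

No relation between $d$ and $\delta$ is required. If $d\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(d\log d)$, then $\log N_d(\delta;t_{\rm wtp})\sim k_*\log d$.

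Inverting the bounds gives the transition described in the introduction. Let $n=\lfloor d^{\lambda d}\rfloor$. For $0<\lambda<1/2$, the smallest attainable error is $\rho^{-(\lambda+o(1))d}$. For $\lambda>1/2$, the error $n^{-c}$ is attainable for large $d$, where $c>0$ depends only on $\lambda,a,b,J$.

### 4.3 The value of independence

**Theorem 4.4.** *Let $\bar\rho=(b+a)/(b-a)$. If $d\to\infty$ and $\delta\to0$ with $\log\log(1/\delta)=o(\log d)$, then*

$$\log\overline N_d(\delta;t_{\rm wtp})\sim\log_{\bar\rho}(1/\delta)\,\log d,\qquad\text{and hence}\qquad\frac{\log\overline N_d(\delta;t_{\rm wtp})}{\log N_d(\delta;t_{\rm wtp})}\to\frac{\log\rho}{\log\bar\rho}.$$

The limit is about $1.6$ when $b/a=2$ and about $3.1$ when $b/a=9$. Independence helps because it makes $\bar\beta$ nearly constant. Without it, $\theta_2=\beta_2/\bar\beta$ can range over all of $[a/b,b/a]$, where $1/x$ is harder to approximate.

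### 4.4 Smooth marginal densities

Rafi (2024) also places the square roots of the densities in a Sobolev ball. For a sufficiently large ball, the curse survives this restriction.

**Theorem 4.5.** *Fix an integer $s\ge1$ and a sufficiently large $R\ge R_0(a,b,s)$. Restrict attention to product distributions whose marginals have densities $h_l^2$ with $\sum_{j\le s}\int_a^b(h_l^{(j)})^2\le R^2$.*

*(i) Theorem 4.3 holds for this class.*

*(ii) Consider estimating $h_1^2$ to $\mathscr L_1$ error $\delta$, in the sense of (2). There are $c,C>0$ such that, for each sufficiently small fixed $\delta$ and all large $d$, the required sample size lies between $d^{c\delta^{-1/s}}$ and $d^{C\delta^{-1/s}}$.*

**Remark 4.1.** The lower bounds in Theorems 4.1, 4.3 and 4.5 are proved for a researcher who observes $(X,X\beta)$. They therefore hold for any known distribution and scale of the errors $\varepsilon$, including in probit and linear RC models.

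## 5 Conclusion

With Gaussian covariates and bounded coefficients of known sign, independence does not remove the curse of dimensionality from the RC logit model. This is so even for an average that involves one or two coefficients. The bounds are worst-case statements about a cross-section, and the estimators are built to attain them without attention to constants.

The results also point to a role for design. A researcher who can equalize all but two attributes across alternatives removes the other coefficients from the problem. With Gaussian covariates, comparisons that close arise by chance only after about $d^{d/2}$ observations.

# Appendix

Throughout, $d$ is large. The positive constants $c,C$ may change from line to line. They may depend on $a,b,J,p,s,R$ and the interval $I$ below, but not on $d,n,k,K,\delta$ or $F$. Further dependence is shown by a subscript.

## A Tools for the lower bounds

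Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance between the $n$-fold products is at most $\sqrt{nH^2}$. Suppose two admissible RC distributions have targets more than $2\delta$ apart, and let $P,P'$ be the corresponding laws of one observation. An estimator satisfying (2) forces that total variation distance to be at least $1/2$. Therefore

$$n\ge\frac1{4H^2(P,P')}.\tag{9}$$

For a compact interval $I$, let $f$ be the affine rescaling to $I$ of the density on $(0,1)$ proportional to $\exp(-e^{1/x}-e^{1/(1-x)})$. Extended by zero, both $f$ and $\sqrt f$ are infinitely differentiable.

**Lemma A.1.** *For $j\ge1$, $|f^{(j)}|/j!\le(C\log^2(2j))^j\sqrt f$.*

*Proof.* It suffices to take $I=[0,1]$. Let $y=1/\min\{x,1-x\}$. On the complex disc $|z-x|\le cy^{-2}$, both $1/z$ and $1/(1-z)$ are within $2c$ of their values at $x$. For small $c$, the real parts of $e^{1/z}$ and $e^{1/(1-z)}$ are then at least three quarters of their values at $x$. Hence

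$$|f(z)|\le Cf(x)^{3/4}\le Cf(x)^{1/2}\exp(-e^y/4).$$

Cauchy's estimate gives $|f^{(j)}(x)|/j!\le C^jy^{2j}\exp(-e^y/4)f(x)^{1/2}$. If $y\le6\log(2j)$, the claim follows at once. Otherwise $e^y/4\ge2j\log y$, so $y^{2j}\exp(-e^y/4)\le1$. ∎

For a $q\times D$ matrix $\mathbf X$ of rank $q$, define $\sigma(\mathbf X)=\min_{|u|=1}\|\mathbf X'u\|_1$.

**Lemma A.2.** *Fix $\mathbf X$ and $1\le k\le D$. Let $\eta\in\mathbb R^D$ have i.i.d. coordinates with density $f$, and let $V,V'\in\mathbb R^q$ be random vectors independent of $\eta$. For a sufficiently large $C$, put*

$$\Lambda=\frac{CD\log^4(2k)}{k\,\sigma(\mathbf X)^2},\qquad\mathcal M=\mathbb E|V|^{2k}+\mathbb E|V'|^{2k}.$$

*Let $H^2$ be the squared Hellinger distance between the laws of $\mathbf X\eta+V$ and $\mathbf X\eta+V'$.*

*(i) If $V$ and $V'$ have the same moments of total degree below $k$, then $H^2\le\Lambda^k\mathcal M$.*

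*(ii) If $k=3$ and $\mathbb EV=\mathbb EV'$, then $H^2\le\Lambda^3\mathcal M+\Lambda^2\|\operatorname{Cov}V-\operatorname{Cov}V'\|^2$.*

*Proof.* Assume $\mathcal M<\infty$ and write $\sigma=\sigma(\mathbf X)$.

*Step 1: moving the shift into $\eta$.* The convex set $\mathbf X[-1,1]^D$ has support function $\|\mathbf X'u\|_1$, so it contains the ball of radius $\sigma$. Thus $\mathbf X$ has a right inverse $B$ with entries bounded by $1/\sigma$, and $\mathbf X\eta+V=\mathbf X(\eta+BV)$.

Let $f_v$ be the density of $\eta+Bv$. Put $P=\mathbb Ef_V$, $P'=\mathbb Ef_{V'}$ and $\Delta=P-P'$. Use data processing, then $P+P'\ge(P+|\Delta|)/2$, then Jensen's inequality:

$$H^2\le\int\frac{\Delta^2}{P+P'}\le2\int\frac{\Delta^2}{P+|\Delta|}\le2\,\mathbb E\int\frac{\Delta^2}{f_V+|\Delta|}.\tag{10}$$

*Step 2: Taylor coefficients.* Fix $v$. Let $a_m(w)$ be the term of degree $m$ in the Taylor expansion of $w\mapsto f_{v+w}$ at zero. It is a homogeneous polynomial in $w$, and it vanishes wherever $f_v$ does. Write $\|g\|_v^2=\int g^2/f_v$ and $g_j=f^{(j)}/(j!f)$. At the point $\eta+Bv$,

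$$\frac{a_m(w)}{f_v}=\sum_{j_1+\dots+j_D=m}\ \prod_{l=1}^D(-(Bw)_l)^{j_l}g_{j_l}(\eta_l).$$

For $j\ge1$ we have $\mathbb Eg_j(\eta_l)=0$, so terms with different supports $\{l:j_l>0\}$ are orthogonal. A given support of size $i$ carries $\binom{m-1}{i-1}$ terms. Lemma A.1 therefore gives

$$\|a_m(w)\|_v^2\le\sum_{i=1}^m\binom Di\binom{m-1}{i-1}^2\left(\frac{C\log^2(2m)\,|w|}{\sigma}\right)^{2m}.$$

Now $\binom Di\le(4D/m)^m$ for $i\le m\le2D$, and $\sum_i\binom{m-1}{i-1}^2\le4^m$. Hence, for some $\Lambda_0$ of the same form as $\Lambda$,

$$\|a_m(w)\|_v^2\le(\Lambda_0|w|^2)^m\qquad(k/2\le m\le2k).\tag{11}$$

*Step 3: proof of (i).* Let $\Theta=\Lambda_0(\mathbb E|V-v|^{2k}+\mathbb E|V'-v|^{2k})^{1/k}$. Expand $f_V$ and $f_{V'}$ about $v$ through degree $2k-1$. The terms of degree below $k$ cancel, so $\Delta=\Delta_1+\Delta_2$, where

$$\Delta_1=\sum_{m=k}^{2k-1}\big\{\mathbb Ea_m(V-v)-\mathbb Ea_m(V'-v)\big\}$$

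and $\Delta_2$ collects the remainders.

The integral remainder for $f_{v+w}$ is an average of translates of $a_{2k}(w)$. Also $\|a_{2k}(w)\|_1\le\|a_{2k}(w)\|_v$ by Cauchy–Schwarz. Thus $\|\Delta_2\|_1\le\Theta^k$. If $\Theta\le1/4$, then (11) gives $\|\Delta_1\|_v\le2\sum_{m\ge k}\Theta^{m/2}\le4\Theta^{k/2}$.

At every point, either $|\Delta|\le2|\Delta_1|$ or $|\Delta|\le2|\Delta_2|$. So for $\Theta\le1/4$,

$$\int\frac{\Delta^2}{f_v+|\Delta|}\le4\|\Delta_1\|_v^2+2\|\Delta_2\|_1\le66\,\Theta^k.$$

If $\Theta>1/4$, the left side is at most $\|\Delta\|_1\le2\le2(4\Theta)^k$. When $v$ is drawn from the law of $V$, the mean of $\Theta^k$ is at most $2^{2k+1}\Lambda_0^k\mathcal M$. With (10), this proves (i).

*Step 4: proof of (ii).* The argument is the same, except that $\Delta_1$ also contains the term of degree two. Because the means agree, this term equals $\sum_i\lambda_ia_2(u_i)$, where $(\lambda_i,u_i)$ are orthonormal eigenpairs of $\operatorname{Cov}V-\operatorname{Cov}V'$. By (11), its norm is at most $q\Lambda_0\|\operatorname{Cov}V-\operatorname{Cov}V'\|$. ∎

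**Lemma A.3.** *If $\mathbf X$ has i.i.d. standard normal entries and $1\le m\le D-q$, then $\mathbb E[\sigma(\mathbf X)^{-m}]\le(C/D)^m$.*

*Proof.* Let $\phi(u)=\|\mathbf X'u\|_1$, $\ell=\max_{|u|=1}\phi(u)$ and $m'=m+q-1$. The function $\phi$ is $\ell$-Lipschitz. It is therefore at most $2\sigma$ on a spherical cap of measure at least $c(\sigma/\ell)^{q-1}$, which gives

$$\sigma^{-m}\le C\,2^m\,\ell^{q-1}\int_{|u|=1}\phi(u)^{-m'}du.$$

Let $S_0,\dots,S_J$ be the $\ell_1$ norms of the rows of $\mathbf X$. By rotation invariance and $\ell\le\sum_jS_j$,

$$\mathbb E[\ell^{q-1}\phi(u)^{-m'}]\le\mathbb E\Big[\Big(\sum_jS_j\Big)^{q-1}S_0^{-m'}\Big]\le CD^{q-1}\,\mathbb E[S_0^{-m'}].$$

The second inequality holds because the two factors are oppositely monotone in $S_0$.

The volume of the $\ell_1$ ball gives $\Pr(S_0\le xD)\le(2\pi)^{-D/2}(2xD)^D/D!\le(ex)^D$. Since $m'\le D-1$,

$$\mathbb E[S_0^{-m'}]\le\frac{D}{D-m'}\Big(\frac eD\Big)^{m'}\le(m'+1)\Big(\frac eD\Big)^{m'}.$$

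Combining the three displays proves the lemma. ∎

**Proposition A.4.** *Let $F,F'$ be product distributions on $[a,b]^d$. Suppose their first $p$ marginals agree in all moments of order below $k$, and all their other marginals have density $f$ on $I=[a,b]$. If $2k\le d-p-q$, then the two laws of $(X,X\beta)$, and hence of $(Y,X)$, satisfy*

$$H^2\le\big(C\log^4(2k)/d\big)^k.$$

*Proof.* Condition on $X$. Apply Lemma A.2(i) with $\mathbf X$ equal to the last $D$ columns of $X$, and with $V,V'$ the contributions of the first $p$ columns to $X\beta$.

Now average over $X$. The variables $\Lambda$ and $\mathcal M$ depend on different columns, so they are independent. Gaussian moment bounds give $\mathbb E\mathcal M\le(Ck)^k$. Lemma A.3 gives $\mathbb E\Lambda^k\le(C\log^4(2k)/(kD))^k$. ∎

## B Tools for the upper bounds

**Lemma B.1.** *For each $A\ge1$, there are $L$ and $C_A$ with the following property. Let $1\le K\le d$, let $n\ge(C_Ad)^K$, and let $F$ be any distribution on $[a,b]^d$. Then, with probability at least $0.9$,*

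$$|\widehat m_{\mathbf k}-\mathbb E[\theta^{\mathbf k}]|\le e^{-AK}\quad\text{for all }1\le|\mathbf k|\le K.$$

*Proof.* Write the last $D$ coordinates of $X_1$ as $-T\mathbf 1/\sqrt D+X^\perp$, where $X^\perp$ is independent of $T$. Almost surely, $Y=1$ if and only if $T<V$, where

$$V=\frac{Z'\theta}{\sqrt D}+U,\qquad U=\frac{(X^\perp)'\beta_{>p}+\varepsilon_1-\max_{j\ne1}(X_j'\beta+\varepsilon_j)}{\sqrt D\,\bar\beta}.$$

The variables $T$, $Z$ and $(U,\theta)$ are independent.

Let $g(v)=\int_{-\infty}^vu^{k-1}\chi(u)\,du/(k-1)!$. Integrate over $T$, and then use Gaussian integration by parts in $Z$:

$$\mathbb E\widehat m_{\mathbf k}=D^{k/2}\,\mathbb E[\mathrm{He}_{\mathbf k}(Z)g(V)]=\mathbb E[\theta^{\mathbf k}g^{(k)}(V)].$$

By Leibniz's rule,

$$g^{(k)}(v)=\sum_{j<k}\binom{k-1}j\frac{v^j}{j!}\chi^{(j)}(v).$$

This function equals one on $[-M,M]$. It is bounded everywhere by $e^{CK}$, where $C$ does not depend on $L$.

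Given $\beta$, the quantity $a\sqrt D|V|$ is at most the sum of the absolute values of $q$ Gumbel variables and of $q$ centered normal variables with variance at most $b^2d$. Since $K\le d$,

$$\Pr(|V|>M)\le Ce^{-cM^2}+Ce^{-cM\sqrt d}\le Ce^{-cLK}.$$

Also $|\theta^{\mathbf k}|\le(b/a)^K$. So the bias is at most $e^{-AK}/2$ once $L$ is large enough.

The variance is at most

$$\frac{D^kk!}n\int\frac{(g')^2}\varphi\le\frac{d^K}n\,k\,\frac{(4M^2)^{k-1}}{(k-1)!}\,4M\sqrt{2\pi}\,e^{2M^2}\le\frac{CKd^Ke^{7L^2K}}n.$$

Chebyshev's inequality and a union bound over at most $2^{pK}$ multi-indices complete the proof. ∎

**Lemma B.2.** *The limits $c_0,c_1$ exist and are positive. For each $\gamma>0$, there is $C_\gamma$ such that, if $d\ge C_\gamma$, $n\ge C_\gamma d^3$ and $F$ is a product distribution, then $|\widehat\mu-\mu|\le\gamma$ with probability at least $0.9$.*

*Proof.* By symmetry, $\psi(r)=q^{-1}\mathbb E\sum_jG_j\kappa_j(rG)$. Hence $c_0=q^{-1}\mathbb E\max_jG_j>0$, and

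$$\psi'(r)=\tfrac J2\,\mathbb E\big[(G_1-G_0)^2\kappa_0(rG)\kappa_1(rG)\big].$$

The difference $G_1-G_0$ is independent of $\bar G=(G_0+G_1)/2$ and of $G_2,\dots,G_J$. Substituting $v=r(G_1-G_0)$ gives

$$r^3\psi'(r)=\frac J{4\sqrt\pi}\int v^2e^{-v^2/(4r^2)}\,\mathbb E\Big[\Big(2\cosh\tfrac v2+\sum_{j\ge2}e^{r(G_j-\bar G)}\Big)^{-2}\Big]dv.$$

By dominated convergence,

$$c_1=\frac J{4\sqrt\pi}\Pr\big(G_j<\bar G\text{ for all }j\ge2\big)\int\frac{v^2\,dv}{4\cosh^2(v/2)}>0.$$

Conditioning on $\beta$ and $X\beta$ shows that

$$\Psi(\lambda):=-\mathbb E[T\kappa_1(\lambda X\beta)]=\mathbb E\big[\sqrt D\,\bar\beta\,\psi(\lambda|\beta|)/|\beta|\big].$$

Clearly $\mathbb E\widehat\Psi_0=\Psi(1)$. The vector field $X\mapsto TX$ has divergence $(qd+1)T$, so Gaussian integration by parts gives $\mathbb E\widehat\Psi_1=\Psi'(1)$.

Under independence, $\bar\beta$ and $|\beta|^2/d$ have variances at most $C/d$. Put $\nu^2=\mathbb E|\beta|^2/d$. Then, uniformly in $F$,

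$$\Psi(1)=c_0\mu/\nu+o(1),\qquad d\,\Psi'(1)=c_1\mu/\nu^3+o(1).$$

Finally, $\operatorname{Var}\widehat\Psi_0\le1/n$ and $\operatorname{Var}(d\widehat\Psi_1)\le Cd^3/n$. Since $\mu,\nu\in[a,b]$, the claim follows from (6). ∎

**Lemma B.3.** *Let $F$ be a product distribution. Suppose $\xi\in[l,u]\subset[a/(2b),2b/a]$ almost surely, $u/l\ge b/a$, and $|\widehat r_k-r_k|\le\epsilon$ for all $k\le K$. Then the estimator (8) satisfies*

$$|\widehat\tau_n-\tau|\le C\rho(l,u)^{-K}+C^K\epsilon.$$

*Proof.* By (3), $|\sum_k\alpha_k\mathbb E[\xi^k]-\tau|\le C\rho(l,u)^{-K}$. The approximating polynomial is bounded by $C$ on $[l,u]$, and $u-l\ge c$. Expanding it in Chebyshev polynomials shows that $\sum_k|\alpha_k|\le C^K$. Finally, $\mathbb E[\xi^k]=\prod_{j\le k}r_j$ and $r_j\in[a/b,b/a]$, so each product in (8) has error at most $K(b/a)^K\epsilon$. ∎

**Proposition B.4.** *For all $\delta\le1/2$, $N_d(\delta;t_{\rm wtp})\le(Cd)^{d/2}\delta^{-C}$.*

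*Proof.* Here $p=2$. Define

$$W=X_1-X_0,\qquad\widetilde X_j=X_j-\tfrac12(X_0+X_1)\ \ (j\ge2),\qquad S=\mathbb I\{Y=1\}-\mathbb I\{Y=0\}.$$

Then $W$ and $\widetilde X$ are independent, and $\mathbb E[S\mid X,\beta]=\Gamma(W'\beta,z)$, where

$$\Gamma(v,z)=\frac{\sinh(v/2)}{\cosh(v/2)+z},\qquad z=\tfrac12\sum_{j\ge2}e^{\widetilde X_j'\beta}.$$

*Step 1: reweighting the covariates.* Let $\sigma_0,\epsilon\in(0,1)$, where $\sigma_0$ is a constant to be fixed in Step 3. Let $\widetilde{\mathbb E}$ denote expectation under the following law for $(W,\widetilde X)$.

- The coordinates of $W$ are independent centered normals, with variance $\sigma_0^2$ for $l\le2$ and $1/D$ for $l\ge3$.
- Independently, $\widetilde X$ has its original law conditioned on $|\widetilde X_{j,l}|\le\epsilon$ for $l\le2$ and $\widetilde X_{j,l}\le-1$ for $l\ge3$, for all $j\ge2$.

The conditioning event has probability at least $c^d\epsilon^{2J}$. So the likelihood ratio $w$ of the new law to the original one is known and satisfies

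$$w\le\bar w:=(Cd)^{d/2}\epsilon^{-2J}.$$

Let $z_0$ be $z$ with the first two coordinates of each $\widetilde X_j$ set to zero. Under the new law, $z_0\le Je^{-aD}\le1$ and $|z-z_0|\le C\epsilon$. Since $|\partial_z\Gamma|\le1$, replacing $z$ by $z_0$ changes $\Gamma$ by at most $C\epsilon$.

*Step 2: derivatives of the averaged link.* Let $\bar W=\sum_{l\ge3}W_l$. For $i\in\{0,1\}$, define

$$Q_i(v)=\widetilde{\mathbb E}\Big[\bar W^i\,\Gamma\Big(v+\sum_{l\ge3}W_l\beta_l,\ z_0\Big)\Big].$$

For $\vartheta\in[0,\pi/2]$, a standard sine transform (Gradshteyn and Ryzhik 2007, §3.981) is

$$\Gamma(v,\cos\vartheta)=4\int_0^\infty\sin(uv)\,\frac{\cosh2\vartheta u}{\sinh2\pi u}\,du.$$

Given $\beta$, the sum $\sum_{l\ge3}W_l\beta_l$ is centered normal with some variance $\nu_\beta^2\in[a^2,b^2]$, and its covariance with $\bar W$ is $\bar\beta$. Taking $\cos\vartheta=z_0$ and integrating by parts when $i=1$,

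$$Q_i^{(k)}(v)=4\,\widetilde{\mathbb E}\Big[\bar\beta^i\int_0^\infty u^{k+i}\sin\Big(uv+\frac{(k+i)\pi}2\Big)\frac{\cosh2\vartheta u}{\sinh2\pi u}\,e^{-\nu_\beta^2u^2/2}\,du\Big].$$

We have $ce^{-u^2}\le u\cosh(2\vartheta u)/\sinh(2\pi u)\le C$. When $v=0$ and $k+i$ is odd, the integrand has constant sign. Stirling's formula therefore gives

$$\sup_v|Q_i^{(k)}(v)|\le C^{k+1}\sqrt{k!},\qquad|Q_i^{(k)}(0)|\ge c^{k+1}\sqrt{k!}\ \ \text{ if }k+i\text{ is odd}.\tag{12}$$

For $k=i=0$, the upper bound follows from $|\Gamma|\le1$.

For $y\in\mathbb R^2$, put $\Pi_i(y)=\mathbb E\,Q_i(\sigma_0y_1\beta_1+\sigma_0y_2\beta_2)$. By independence of the RCs and Step 1,

$$\big|\widetilde{\mathbb E}[\bar W^iS\mid(W_1,W_2)=\sigma_0y]-\Pi_i(y)\big|\le C\epsilon.\tag{13}$$

Moreover, $\partial^{\mathbf k}\Pi_i(0)=\sigma_0^kQ_i^{(k)}(0)\,\mathbb E[\beta_1^{k_1}]\,\mathbb E[\beta_2^{k_2}]$ for $|\mathbf k|=k$. Choosing $i$ so that $k+i$ is odd,

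$$r_k=\frac{\partial^{(0,k)}\Pi_i(0)}{\partial^{(1,k-1)}\Pi_i(0)}.\tag{14}$$

*Step 3: estimating the derivatives.* Expand $\Pi_i=\sum_{\mathbf m}h_{\mathbf m}\mathrm{He}_{\mathbf m}/\sqrt{\mathbf m!}$. With $G\sim\mathcal N(0,I_2)$, the coefficients are $h_{\mathbf m}=\mathbb E[\partial^{\mathbf m}\Pi_i(G)]/\sqrt{\mathbf m!}$. By (12), $|h_{\mathbf m}|\le C(C\sigma_0)^{|\mathbf m|}$ with $C$ independent of $\sigma_0$. Fix $\sigma_0$ so that $|h_{\mathbf m}|\le C8^{-|\mathbf m|}$.

Cauchy's estimate for the Hermite generating function gives $|\mathrm{He}_m|\le C2^m\sqrt{m!}$ on the complex unit disc. The series may therefore be differentiated term by term at zero. From $\mathrm{He}_m'=m\,\mathrm{He}_{m-1}$ and $|\mathrm{He}_m(0)|\le\sqrt{m!}$,

$$|\partial^{\mathbf k}\mathrm{He}_{\mathbf m}(0)|/\sqrt{\mathbf m!}\le2^{|\mathbf m|}\sqrt{k!}.$$

Estimate $h_{\mathbf m}$ by the sample mean of $w\,\bar W^iS\,\mathrm{He}_{\mathbf m}(W_1/\sigma_0,W_2/\sigma_0)/\sqrt{\mathbf m!}$. Its bias is at most $C\epsilon$ by (13), and its variance is at most $\bar w/n$.

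For an integer $L$, truncate the differentiated series at $|\mathbf m|\le LK$. Take $\epsilon=8^{-LK}$ and $n\ge\bar w\epsilon^{-2}$. Each estimated derivative then has mean absolute error at most

$$C\sqrt{k!}\,(2^{-LK}+4^{LK}\epsilon)\le C\sqrt{k!}\,2^{-LK},$$

with $C$ independent of $L$. By (12), the denominators in (14) are at least $c^K\sqrt{k!}$ in absolute value. For large $L$, Markov's inequality and a union bound give $\max_{k\le K}|\widehat r_k-r_k|\le C^K2^{-LK}$ with probability at least $0.9$.

Apply Lemma B.3 with $[l,u]=[a/b,b/a]$, a large constant $L$, and $K=\lceil C\log(1/\delta)\rceil$. The error is at most $\delta$, and $\bar w\epsilon^{-2}\le(Cd)^{d/2}\delta^{-C}$. ∎

## C Proofs of the theorems

### C.1 Proof of Theorem 4.1

*Lower bound.* If $\delta<\omega_{k-1}(t)$, there are two product distributions on $[a,b]^p$ whose marginals share their first $k-1$ moments and whose targets are more than $2\delta$ apart. Give the remaining coordinates density $f$. Proposition A.4 and (9) yield $N_d(\delta;t)\ge c_kd^k$.

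*Upper bound.* Under independence, for $l\le p$ and fixed $j$,

$$\mathbb E[\theta_l^j]=\mathbb E[\beta_l^j]\,\mathbb E[\bar\beta^{-j}]=\mu^{-j}\,\mathbb E[\beta_l^j]+o(1),$$

uniformly in $F$. Fix $\gamma>0$. Apply Lemma B.1 with $K=k$ and $A$ large, together with Lemma B.2. Since $k\ge3$, a sample of size $C_{k,\gamma}d^k$ gives, with probability at least $0.8$,

$$|\widehat\mu^j\widehat m_{je_l}-\mathbb E[\beta_l^j]|\le\gamma\quad\text{for all }j\le k,\ l\le p.\tag{15}$$

Report the midpoint of the range of $\tau$ over product distributions on $[a,b]^p$ whose marginal moments are within $\gamma$ of these estimates. On the event (15), the error is at most half the largest difference in $\tau$ between product distributions whose first $k$ marginal moments agree to within $2\gamma$. By weak compactness, this bound tends to $\omega_k(t)$ as $\gamma\downarrow0$. It is therefore below $\delta$ for small $\gamma$. ∎

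### C.2 Proof of Theorem 4.2

For $t(x)=x^k$, we have $\omega_{k-1}(t)>0$ and $\omega_j(t)=0$ for $j\ge k$. Theorem 4.1 thus gives everything except the lower bound $cd^3$ for $k\in\{1,2\}$.

Let $I$ be the middle third of $[a,b]$, and let $\eta\in\mathbb R^d$ have i.i.d. coordinates with density $f$. Fix $\lambda>1$ with $I/\lambda\subset[a,b]$, and put $v^2=(\lambda^2-1)\pi^2/6$. Let $\zeta$ be independent of $\eta$, with i.i.d. coordinates equal to $\pm v/\sqrt d$ with equal probability. Compare

$$\beta=\eta+\zeta\qquad\text{with}\qquad\beta=\eta/\lambda.$$

Both are product distributions on $[a,b]^d$. Their first moments differ by at least a positive constant, and so do their second moments.

Let $\bar\varepsilon=\varepsilon-\mathbb E\varepsilon$. Choices do not change when all utilities are shifted equally or multiplied by $\lambda$. The two choices therefore maximize the coordinates of $X\eta+V$ and $X\eta+V'$ respectively, where

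$$V=\bar\varepsilon+X\zeta,\qquad V'=\lambda\bar\varepsilon.$$

Given $X$, both vectors have mean zero. Their covariances differ by $v^2(XX'/d-I_q)$, and the fourth moment of the norm of this matrix is at most $Cd^{-2}$. Unconditionally, $X\zeta\sim\mathcal N(0,v^2I_q)$, so $\mathbb E\mathcal M^2\le C$.

Apply Lemma A.2(ii) with $\mathbf X=X$, then Cauchy–Schwarz and Lemma A.3. This gives $H^2\le Cd^{-3}+Cd^{-2}d^{-1}$. Inequality (9) completes the proof. ∎

### C.3 Proofs of Theorem 4.3 and Theorem 4.5(i)

It suffices to prove the lower bound in the smooth class and the upper bound over all product distributions.

*Lower bound.* Let $\mathcal P_k$ be the Legendre polynomial of degree $k$, transported to $[a,b]$ and normalized so that $\sup|\mathcal P_k|=1$. Give $\beta_2$ one of the two densities

$$\frac{1\pm\frac12k^{-2s}\mathcal P_k}{b-a},$$

and give every other coordinate density $f$. The two densities have the same moments of order below $k$. They are bounded away from zero, and Markov's polynomial inequality bounds their first $s$ derivatives uniformly in $k$. All marginals thus belong to the smooth class if $R_0$ is large enough.

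Let $x_0=(b+a)/(b-a)$. By Rodrigues' formula,

$$\left|\int_a^b\frac{\mathcal P_k(x)}x\,dx\right|=\int_{-1}^1\left(\frac{1-y^2}{2(y+x_0)}\right)^k\frac{dy}{y+x_0}.$$

The expression in parentheses has maximum $x_0-\sqrt{x_0^2-1}=1/\rho$. So the two values of mean WTP differ by $\rho^{-(1+o(1))k}$ as $k\to\infty$.

Take $k=\lfloor(1-\gamma/2)k_*\rfloor$. For large $d$ and small $\delta$, this difference is at least $\delta^{1-\gamma/4}>2\delta$, and $2k\le d-2-q$. Proposition A.4 and (9) give

$$n\ge\frac14\left(\frac d{C\log^4d}\right)^k\ge d^{(1-\gamma)k_*}.$$

*Upper bound.* If $k_*=d/2$, use Proposition B.4. Otherwise $\delta=\rho^{-k_*}$. Put $K=\lceil(1+\gamma/2)k_*\rceil$, so that $4\le K\le d$, and take $n=\lceil(C_Ad)^K\rceil$.

Set $\widehat r_k=\widehat m_{(0,k)}/\widehat m_{(1,k-1)}$, truncated to $[a/b,b/a]$. The denominator on the right of (7) is at least $(a/b)^K$. For large $A$, the event in Lemma B.1 therefore implies $|\widehat r_k-r_k|\le C^Ke^{-AK}$ for all $k\le K$.

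Let $\widehat e$ be $\widehat\mu\,\widehat m_{(1,0)}$ truncated to $[a,b]$, and fix $\gamma'\in(0,a/2)$. For large $d$ and small $\delta$, the events in Lemmas B.1 and B.2 also imply $|\widehat e-\mathbb E\beta_1|\le\gamma'$. Then

$$\xi\in[l,u]:=\left[\frac a{\widehat e+\gamma'},\ \frac b{\widehat e-\gamma'}\right].$$

As $\gamma'\to0$, $\rho(l,u)\to\rho$ uniformly in $\widehat e$. Choose $\gamma'$ so that $\rho(l,u)^{1+\gamma/2}\ge\rho^{1+\gamma/4}$. By Lemma B.3, with probability at least $0.8$,

$$|\widehat\tau_n-\tau|\le C\delta^{1+\gamma/4}+C^Ke^{-AK}.$$

This is at most $\delta$ for a large constant $A$ and small $\delta$. Finally, $n\le d^{(1+\gamma)k_*}$ for large $d$ and small $\delta$. ∎

### C.4 Proof of Theorem 4.4

Note that $\bar\rho=\rho(a/b,b/a)$.

*Upper bound.* For any $F$, $\tau=\mathbb E[\theta_1/\theta_2]$ with $\theta_1,\theta_2\in[a/b,b/a]$. Let $\sum_{j<K}\alpha_jx^j$ be the best approximation to $1/x$ on this interval, and estimate $\tau$ by $\sum_{j<K}\alpha_j\widehat m_{(1,j)}$.

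Use (3), Lemma B.1 and the coefficient bound in the proof of Lemma B.3. With probability at least $0.9$, the error is at most $C\bar\rho^{-K}+C^Ke^{-AK}$. Take $A$ large and $K=\log_{\bar\rho}(1/\delta)+O(1)$, which is eventually below $d$. Then $\overline N_d(\delta;t_{\rm wtp})\le(Cd)^K$.

*Lower bound.* Fix $\gamma>0$ with $b_\gamma=b/(1+\gamma)>a$. Let $\eta\in\mathbb R^{d-2}$ have i.i.d. coordinates with density $f$ on $I=[1,1+\gamma]$. Let $\ell$ be the affine function with $\ell(a/b_\gamma)=1/b_\gamma$ and $\ell(b/a)=1/a$. For a random variable $U\in[a/b_\gamma,b/a]$ independent of $\eta$, set

$$\beta=\frac{(1,U,\eta)}{\ell(U)}.$$

Here $1/\ell(U)\in[a,b_\gamma]$, and $u/\ell(u)$ runs monotonically from $a$ to $b$. Hence $\beta\in[a,b]^d$, and $\tau=\mathbb E[1/U]$.

Put $\rho_\gamma=\rho(a/b_\gamma,b/a)$. By (3) and duality, there is an integer $k=\log_{\rho_\gamma}(1/\delta)+O(1)$ for which two laws of $U$ share all moments of order below $k$ and have targets more than $2\delta$ apart.

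Multiply the utilities by $\ell(U)$. The choice then maximizes the coordinates of $\mathbf X\eta+V$, where $\mathbf X$ consists of the last $d-2$ columns of $X$ and

$$V=X_{\cdot1}+UX_{\cdot2}+\ell(U)\,\varepsilon.$$

Since $V$ is affine in $U$, its conditional moments given $X$ of degree below $k$ agree under the two laws. Gaussian and Gumbel moment bounds give $\mathbb E\mathcal M\le(C_\gamma k)^{2k}$. As in Proposition A.4,

$$H^2\le\big(C_\gamma k\log^4(2k)/d\big)^k.$$

By hypothesis, $\log k=o(\log d)$. So (9) gives $\log\overline N_d(\delta;t_{\rm wtp})\ge(1-o(1))k\log d$. Letting $\gamma\downarrow0$ proves the first claim. The second follows from Theorem 4.3. ∎

### C.5 Proof of Theorem 4.5(ii)

*Upper bound.* In one dimension, the Sobolev space of order $s\ge1$ is an algebra, so $h_1^2$ has Sobolev norm at most $C$. By Jackson's inequality, its projection onto polynomials of degree $k$ has $\mathscr L_2$ error at most $Ck^{-s}$. This projection is a fixed affine function of the first $k$ moments. Take $k=\lceil C\delta^{-1/s}\rceil\ge3$ and apply (15) with $\gamma$ small. Then $C_\delta d^k\le d^{k+1}$ observations suffice for large $d$.

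*Lower bound.* Take $2k$ disjointly supported translates $\phi_1,\dots,\phi_{2k}$ of a fixed smooth bump, rescaled to width $(b-a)/(2k)$ and height $ck^{-s}$. Consider the polytope

$$\Big\{u\in[-1,1]^{2k}:\ \int x^j\sum_iu_i\phi_i(x)\,dx=0\ \text{ for }0\le j<k\Big\}.$$

It contains zero, so it has a vertex $u$. Since there are only $k$ equality constraints, at least $k$ coordinates of $u$ equal $\pm1$.

The two densities $(b-a)^{-1}\pm\sum_iu_i\phi_i$ share all moments of order below $k$ and are at least $ck^{-s}$ apart in $\mathscr L_1$. They are bounded away from zero and have $s$ uniformly bounded derivatives, so they belong to the smooth class if $R_0$ is large enough. Use them for $\beta_1$, give the other coordinates density $f$, and take $k=\lfloor c\delta^{-1/s}\rfloor$. Proposition A.4 and (9) give $n\ge c_kd^k\ge d^{k-1}$ for large $d$. ∎
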